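# A $d^{0.145}$-Approximation for $k$-Steiner Forest with $d$ Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Steiner forest problem we are given an undirected $n$-vertex graph with non-negative edge costs and $d$ pairs of vertices, called demands. We seek a cheapest forest that connects at least $k$ of these pairs. Segev and Segev approximated this problem to within $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$. The best guarantee we are aware of is the expected ratio $O(n^{1/4}\log^{12}n)$ of Zhao and Xiao, which gives $\tilde O(d^{1/4})$ in terms of the number of demands.

We present a deterministic polynomial-time algorithm with ratio $O(d^{0.145})$, for arbitrary graphs, costs and $k$. The improvement concerns the dependence on $d$; we obtain no better bound in terms of $n$ alone.

## 1 Introduction

The input to the *$k$-Steiner forest* problem is an undirected graph $G$ on $n$ vertices with non-negative edge costs, a collection $\mathcal D=\{(s_1,t_1),\dots,(s_d,t_d)\}$ of *demands*, and an integer $k\le d$. A forest *connects* a demand if both endpoints lie in one of its trees. The task is to connect at least $k$ demands at minimum cost, and this cost is denoted by OPT.

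Hajiaghayi and Jain [10] introduced the problem and related it to densest $k$-subgraph. Segev and Segev [13] gave the first non-trivial ratio, $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$, which Gupta, Hajiaghayi, Nagarajan and Ravi [9] improved to $O(\min\{\sqrt n,\sqrt k\})$. Recently, Chlamtáč [4] obtained $n^{0.3+\varepsilon}$, and Zhao and Xiao [15] obtained $O(n^{1/4}\log^{12}n)$, both by randomized algorithms. Since one may keep only the endpoints of demands, the last result implies a ratio of $\tilde O(d^{1/4})$.

### 1.1 Results and techniques

Our main result lowers the exponent of $d$.

**Theorem 1.** *For every fixed $\varepsilon>0$, the $k$-Steiner forest problem with $d$ demands has a deterministic polynomial-time $O(d^{10/69+\varepsilon})$-approximation. In particular, it has an $O(d^{0.145})$-approximation.*

This is polynomially better than the bound of [15] whenever $d\le n^{1.72}$. Running both algorithms gives an expected ratio of $O(\min\{n^{1/4}\log^{12}n,\ d^{0.145}\})$. The running time is a polynomial of very large degree.

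**From costs to labels.** An instance of *label selection* consists of a set $U$ of at most $d$ items and two chains of partitions of $U$, called *left* and *right*. Each partition refines the preceding one in its chain. The partitions are called *levels*, and the class containing an item is its *label* at that level. Each chain starts with the trivial partition and has at most $L$ further levels.

We are also given a target $m$ and a budget $K_x\ge1$ for every level $x$, where trivial levels have budget 1. A *witness* is a set of $m$ items that uses at most $K_x$ labels at every level $x$. Section 2 proves the following.

**Theorem 2.** *Fix $L$ and $\varepsilon>0$. Given a label selection instance that has a witness, one can deterministically find, in time polynomial in $d$, a set of $m$ items that uses $O(d^{10/69+\varepsilon})K_x$ labels at every level $x$.*

**Learning from failure.** The algorithm lists tuples of items linked by common labels. Fixing some labels of a tuple defines a set of items, and we try to thin unions of such sets into a solution. A failed attempt identifies a level at which the set is too scattered. Closing the set under that level then captures many more witness items.

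**Reversing two closures.** Repeated closures soon make a set too large to be useful. Our main tool, Lemma 7, performs two closures on the small part of the set that carries a single label. It then fixes the label reached at the end and releases the label fixed at the start. This transfers the gain of both closures to the whole set. Iterating shows that the attempts cannot all fail.

**Returning to forests.** In Section 3, the labels of a demand are the clusters containing its endpoints in a tree embedding. Theorem 1 then follows from Theorem 2.

### 1.2 Related work

On stars with unit costs, $k$-Steiner forest is the smallest $k$-edge subgraph problem, which has an $n^{3-2\sqrt2+\varepsilon}$-approximation [5]. Dinitz, Kortsarz and Nutov [7] obtained $n^{0.448}$ for general graphs with unit costs. The Exponential Time Hypothesis excludes a ratio of $n^{1/(\log\log n)^c}$ for some constant $c$ [11], and the Strongish Planted Clique Hypothesis excludes $o(\sqrt k)$ [12].

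Several of our ingredients come from earlier work.

- Trees of constant depth, regularization of both input and optimum, and thinning on two sides were applied to this problem by Chlamtáč [4].
- Merging parallel demands and recursing on coarser endpoints, as in Section 2.5, appears in Zhao and Xiao [15]. So does splitting each side into blocks.
- Enumerating tree-shaped patterns is the log-density method of Bhaskara et al. [2], developed for minimization problems in [5, 6]. Closing a set under an overused level adapts the minimum union algorithm of Chlamtáč, Dinitz and Makarychev [6].
- The passage from uniform relations to information inequalities is due to Alon et al. [1], and our extensions resemble the copies of Zhang and Yeung [14].

### 1.3 Notation

We write $a_+=\max\{a,0\}$ and $\Lambda=d^{10/69}$, so that $d=\Lambda^{6.9}$. The finest left and right levels are $A$ and $B$. The notation $a\approx b$ means that $a/b$ and $b/a$ are at most polylogarithmic in $d$, with an exponent depending only on $L$.

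## 2 An Algorithm for Label Selection

Call an instance *reduced* if no two items share both their $A$-label and their $B$-label, and $m>\Lambda\max\{K_A,K_B\}$. Most of this section proves the next statement, from which Section 2.5 derives Theorem 2.

**Theorem 3.** *Fix $L$ and $\varepsilon>0$, and let $d$ be sufficiently large. Given a reduced instance that has a witness, one can deterministically find in polynomial time at least $md^{-\varepsilon}$ items that use at most $d^\varepsilon\Lambda K_x$ labels at every level $x$.*

### 2.1 Constructing candidate sets

**Regular relations.** A *relation* is a nonempty set $R\subseteq U^r$; we only need $r\le2001$. Its coordinates are called *positions*. A *variable* is a position together with a level, and its value on a tuple is the corresponding label. For a set $X$ of variables, $R_X$ is the set of values that $X$ takes on $R$. The tuples sharing one such value form an *$X$-fiber*. We call $R$ *regular* if, for every $X$, the sizes of any two $X$-fibers are $\approx$ equal.

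**Lemma 4.** *Every relation can be partitioned in polynomial time into polylogarithmically many regular relations.*

*Proof.* Let $N$ be the number of sets of variables. Classify each tuple by the sizes of its $N$ fibers, rounded down to powers of two. There are at most $T=(1+r\log d)^N$ classes. Take a largest class, and let $a_X$ be its rounded sizes. It meets at most $|R|/a_X$ of the $X$-fibers.

While the class has a nonempty $X$-fiber with fewer than $a_X/(2NT)$ tuples, delete that fiber. At most $|R|/(2T)$ tuples are deleted in total. At least $|R|/(2T)$ remain, and for each $X$ their fiber sizes differ by a factor of at most $4NT$. Remove this regular part from $R$ and repeat. The process ends after $O(T\log|R|)$ rounds. ∎

Let $x$ be a variable at position $E$. The *extension of $R$ at $x$* appends one item to each tuple, in every way such that the new item has the tuple's $x$-label and occurs in position $E$ of some tuple of $R$.

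**The algorithm.**

1. Partition $U$ into regular relations. For 2000 rounds, extend every relation of the preceding round at each of its variables, and partition each extension into regular relations.
2. For every regular relation $R$ so obtained, position $E$, sets of variables $Z\subseteq Z'$, and integers $1\le a,b,j\le d$, construct a candidate as follows.
   - (a) Fix any value of $Z$. Each value of $Z'$ extending it defines a *piece*, namely the set of items that occur with this value in position $E$. Take the union of $j$ pieces, chosen greedily to cover as many items as possible.
   - (b) Sort the union so that equal labels are consecutive at every left level. For each left level $x$, cut the list into at most $a$ intervals with at most $\lceil n_x/a\rceil$ labels each, where $n_x$ is the number of $x$-labels present. Keep a largest interval of the common refinement.
   - (c) Repeat step (b) on the remaining items, with the right levels and $b$.
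3. Return a largest candidate that obeys the label bounds of Theorem 3.

The running time is polynomial. Steps 2b and 2c retain at least a $1/((L+1)^2ab)$ fraction of the union.

### 2.2 The consequences of failure

Suppose that Theorem 3 is false. Then the algorithm fails on a sequence of reduced instances with witnesses $U^*$ and $d\to\infty$. We may assume that they all have the same numbers of left and right levels.

**Passing to a limit.** A *pattern* is a sequence of at most 2000 extensions, starting from a single position. For each instance and pattern we choose regular relations $R^*\subseteq R$, where the algorithm generates $R$ and $R^*$ uses only witness items.

Initially, $R$ is the part of $U$ that contains the most witness items, and $R^*$ is a largest part that Lemma 4 produces from $R\cap U^*$. After an extension we choose in the same way, with the extensions of $R$ and $R^*$ in place of $U$ and $U^*$. There are finitely many patterns, so along a subsequence all the limits
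$$H(X)=\lim\log_\Lambda|R_X|,\qquad h(X)=\lim\log_\Lambda|R^*_X|$$
exist. With commas denoting unions, put $H(X|Y)=H(X,Y)-H(Y)$, and likewise for $h$. Define
$$\omega(X|Y)=H(X|Y)-h(X|Y),\qquad I(X;Y)=h(X)-h(X|Y),$$
$$W(X|Y)=H(X|Y)-h(X)=\omega(X|Y)-I(X;Y).$$
Informally, fixing $Y$ retains a $\Lambda^{-I(X;Y)}$ fraction of the witness values of $X$. These are diluted among other values by a factor of $\Lambda^{\omega(X|Y)}$.

We identify a position $E$ with the pair $\{A,B\}$ of its finest variables, which determine its item. For a variable $x$ of $E$, let $\deg(x)=h(E|x)$. The limits have two properties.

**(P1)** $H$ and $h$ are monotone and submodular, and $\omega(X|Y)\ge0$.

**(P2)** Suppose an extension at a variable $x$ of $E$ creates the position $E'$. On the old variables, $h$ is unchanged and no $H(X|Y)$ increases. The same holds when the variables of $E'$ are compared with those of $E$ before the extension. The two positions share $x$, and $h(E'\mid\text{old variables})=\deg(x)$.

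To verify these, observe that in a regular relation $\log|R_X|$ is within $O(\log\log d)$ of the entropy of $X$ on a uniform tuple. This gives monotonicity and submodularity. Moreover, every value of $Y$ extends to $\approx|R_{X\cup Y}|/|R_Y|$ values of $X\cup Y$, and this number cannot grow on passing to a subset. This gives $\omega\ge0$ and the claims about $H$.

In the extension of $R^*$, every old tuple occurs $\approx|R^*_E|/|R^*_x|$ times, and every item of $R^*_E$ is appended $\approx|R^*|/|R^*_x|$ times. We keep an inverse polylogarithmic fraction of the extension, and hence of both the old tuples and these items. Regularity now gives the claims about $h$.

Since $\omega$ is non-negative and obeys the chain rule, $\omega(X|Z)\le\omega(Y|Z)$ whenever $Y$ determines $X$. Similarly, $\omega(E|Z,x)\ge\omega(E|Z,A)$ for every left variable $x$ of $E$. Every lemma below has a mirror image, in which the two sides are exchanged.

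**Lemma 5.** *Let $E$ be a position, let $Z\subseteq Z'$, and let $s,t\ge0$ satisfy $W(E|Z')\le s+t\le\omega(E)$. Put $p=(s+t-W(E|Z))_+$. Then $E$ has a left variable $x$ with*
$$\omega(x)>1+s,\qquad W(x|Z)>1+s-p,\qquad I(x;Z')<I(E;Z')-1+t-\omega(E|Z',x),$$
*or a right variable satisfying these inequalities with $s$ and $t$ exchanged.*

*Proof.* The third inequality is equivalent to
$$H(E|Z',x)<\deg(x)-1+t.\tag{2.1}$$
First let $p=0$. Consider the candidate with $a=\lceil\Lambda^s\rceil$, $b=\lceil\Lambda^t\rceil$ and $j=\lceil\Lambda^{s+t-W(E|Z')}\rceil$.

There are $\Lambda^{H(E|Z)+o(1)}$ items compatible with the fixed value of $Z$. By regularity, each lies in a fraction $\pi=\Lambda^{H(E|Z')-H(E|Z)+o(1)}$ of the pieces. The greedy union therefore covers an $\Omega(\min\{1,j\pi\})$ fraction of these items, which is at least $\Lambda^{h(E)+s+t-o(1)}$ items. As $m=\Lambda^{h(E)+o(1)}$, the candidate is large enough for Theorem 3.

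The candidate must therefore violate a label bound, say at a left level $x$ for infinitely many instances. We have $K_x\ge\Lambda^{h(x)-o(1)}$. The union has at most $\Lambda^{o(1)}\min\{\Lambda^{H(x|Z)},j\Lambda^{H(x|Z')}\}$ labels at this level. Hence
$$\min\{H(x|Z)-s,\ t-W(E|Z')+H(x|Z')\}>1+h(x).$$
The first term gives $\omega(x)\ge W(x|Z)>1+s$, and the second gives (2.1).

If $p>0$, apply the case just proved to the pair $\emptyset\subseteq Z$. For a left variable it gives $\omega(x)>1+s$ and $H(E|Z,x)<\deg(x)-1+t$. The latter implies (2.1), as well as $W(x|Z)>W(E|Z)+1-t=1+s-p$. Right variables are symmetric. ∎

**Parameters.** Apply Lemma 5 with $Z'=\emptyset$, $s=(\omega(A)-1)_+$ and $t=\omega(E)-s$. No left variable qualifies, so $\omega(B)>1+\omega(E)-s$. This forces $s>1$, and so every position satisfies
$$\omega(E)>2+\omega(E|A)+\omega(E|B).\tag{2.2}$$
In the pattern with no extensions, define
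$$w=\omega(E),\quad \alpha_A=\omega(E|A),\quad\alpha_B=\omega(E|B),\quad\beta_A=\omega(B)-2,\quad\beta_B=\omega(A)-2.$$
By (P2), these are upper bounds on the corresponding quantities at every position of every pattern. They satisfy
$$\alpha_A+\beta_B=\alpha_B+\beta_A=w-2,\qquad \alpha_A<\beta_A,\qquad\alpha_B<\beta_B.$$
The instances are reduced, so $\deg(A),\deg(B)\ge1$. Also $h(E)+w\le6.9$. Consequently,
$$I(A;B)=h(E)-\deg(A)-\deg(B)\le q,\qquad\text{where } q=4.9-w.$$

### 2.3 Two consecutive extensions

An *$A$-state of type $(\mu,\gamma)$* is a position $E$ and a set $Z$, in some pattern, with $I(A;Z)\le\mu$ and $\omega(A|Z)\le\gamma$. Necessarily $\mu,\gamma\ge0$. The state is *closed* if $h(E|Z,A)=\deg(A)$, in which case $I(E;Z)=I(A;Z)$ and $\omega(E|Z,A)\le\alpha_A$. Extending at $A$ and moving to the new position closes any state and preserves its type. We define $B$-states symmetrically.

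**The first step.** Let $(E,Z')$ be a closed $A$-state of type $(\nu,\gamma)$, and put $\alpha=\omega(E|Z',A)$. Given $\xi,\xi'\ge0$ with $\xi+\xi'\le2$, take $t=\alpha+\xi'$ and the least $s\ge\xi$ with $s+t\ge W(E|Z')$. By (2.2), Lemma 5 applies, for any $Z\subseteq Z'$. If $s>\xi$, then $I(E;Z')+s\le\gamma$. We therefore obtain either a left variable $x$ with
$$I(x;Z')<\nu-1+\xi',\qquad\omega(x|Z')\le\gamma,\qquad\omega(A|x)<1+\beta_B-\xi,\tag{2.3}$$
or a right variable $x$ with
$$I(x;Z')<\max\{\nu+\xi,\gamma\}-1,\qquad\omega(x|Z')\le\gamma+\alpha,\qquad\omega(B|x)<1+\beta_A-\alpha-\xi'.\tag{2.4}$$

**The second step.** Next we extend at $x$ and use Lemma 5 again.

**Lemma 6.** *Let $x$ be a left variable of $E$, let $Z\subseteq Z'$, and let $\beta$ be a real number with $\omega(A|x)\le1+\beta$. Put*
$$\Gamma=\omega(x|Z')+\beta,\qquad\Omega=\omega(Z',x|Z),\qquad \Omega'=\Omega-W(x|Z).$$
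*After extending at $x$, the new position $E'$ has a variable $z$ with the following properties.*

1. *$I(z;Z')<\max\{I(x;Z')-1+(-\beta)_+,\ \Gamma-1\}$. In particular, if $\Gamma\le1$, then $0\le I(z;Z')<I(x;Z')-1+(-\beta)_+$.*
2. *If $\beta\ge0$, then $\omega(Z'|Z,z)\le\max\{\Omega+\beta,\Omega'\}-1$.*
3. *If $\beta\ge0$, then $\omega(z|Z')+\omega(E'|z)\le\Gamma+w-1$.*

*Proof.* Since $\Omega'=\omega(Z'|Z,x)+I(x;Z)$, none of $\Gamma,\Omega,\Omega'$ increases under the extension. We may therefore evaluate everything in the new pattern.

Let $A'$ be the finest left variable of $E'$, and put
$$\tau=\omega(E'|Z',x),\qquad t=(\tau-\beta)_+,\qquad s=(W(E'|Z')-t)_+.$$
By (P2), $I(E';Z')=I(x;Z')$ and $\omega(A'|Z',x)\le1+\beta$. Thus $t\le1+\omega(E'|Z',A')<\omega(E')$, where the last inequality uses (2.2). Let $z$ be the variable given by Lemma 5.

Suppose $z$ is on the left. If it were at least as fine as $x$, we would have $I(z;Z')=I(E';Z')$. Lemma 5 would then give $t>1+\omega(E'|Z',A')$, which is false. So $x$ determines $z$, and $\omega(E'|Z',z)\ge\tau$. Property 1 follows because $t-\tau\le(-\beta)_+$.

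If $z$ is on the right, then $I(z;Z')<I(x;Z')-1+s$. As $W(E'|Z')=\omega(x|Z')+\tau-I(x;Z')$, we have $s\le(\Gamma-I(x;Z'))_+$. Property 1 follows again.

Now let $\beta\ge0$, so that $t\le\tau\le t+\beta$. We have $W(E'|Z)\ge W(x|Z)+\tau$, and $p=0$ whenever $s>0$. Hence $p\le(t-\tau-W(x|Z))_+$. For a left variable $z$,
$$\omega(Z'|Z,z)\le\Omega-\omega(z|Z)<\Omega-1+p\le\max\{\Omega,\Omega'\}-1.$$
For a right variable $z$,
$$\omega(Z'|Z,z)\le\omega(Z',E'|Z)-\omega(z|Z)<\Omega+\tau-t-1+p\le\max\{\Omega+\beta,\Omega'\}-1.$$
This proves property 2.

Finally, a left $z$ has $\omega(z|Z')\le\omega(x|Z')$ and $\omega(E'|z)<w-1$. A right $z$ has $\omega(z|Z')\le\omega(x|Z')+\tau$ and $\omega(E'|z)<w-1-t$. Both cases give property 3. ∎

**Producing a $B$-state.** Suppose $I(E;Z)\le\mu$ and $\omega(E|Z)\le\rho$. Put
$$\eta=\omega(E|Z,B),\qquad\nu=I(A;Z,B).$$
Expanding the definitions gives
$$I(B;Z)=I(E;Z)+I(A;B)-\nu=I(E;Z)+H(E|Z,B)-\deg(B)-\eta.\tag{2.5}$$
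Thus $(E,Z)$ is a $B$-state of each of the types
$$(\mu+q-\nu,\ \rho-\eta)\qquad\text{and}\qquad(\mu+\alpha_B-\eta,\ \rho-\eta).\tag{2.6}$$
These types are useful when $\eta$ is large. For small $\eta$ we use the reversal described in Section 1.1.

**Lemma 7.** *In this setting, let $0\le\xi\le\min\{\beta_B,2\}$, and suppose $\eta+\max\{\beta_A,\beta_B-\xi\}\le1$. Then two extensions yield a $B$-state of type*
$$\big(\mu+q-2+\theta,\ \max\{\rho+\bar\beta,\ \mu+\alpha_A+\xi-1\}-1\big),$$
*where $(\theta,\bar\beta)$ is either $(0,\beta_B-\xi)$ or $(\xi,\beta_A)$.*

*Proof.* Let $Z'=Z\cup\{B\}$, and extend at $A$ to create a position $E_1$. Throughout this proof, $B$ denotes the variable of $E$. The pair $(E_1,Z')$ is a closed $A$-state of type $(\nu,\eta)$. Take the first step with $\xi'=0$, obtaining a variable $x$ of $E_1$. Here $s=\xi$, since otherwise $\nu+\xi<\eta\le1$, and both (2.3) and (2.4) would make $I(x;Z')$ negative.

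If $x$ is on the left, apply Lemma 6 with $\beta=\beta_B-\xi$ and put $\theta=0$. Otherwise, apply its mirror image with $\beta=\beta_A-\alpha$ and put $\theta=\xi$. In both cases $\beta\ge0$ and $\Gamma\le1$, so $I(z;Z')<\nu-2+\theta$.

We claim that $(E,Z\cup\{z\})$ is the required state. By (2.5),
$$I(B;Z,z)\le I(B;Z)+I(z;Z')<\mu+q-2+\theta.$$

It remains to bound $\omega(B|Z,z)$ through property 2. If $x$ is on the left, then $\Omega\le\omega(E|Z)$ and $W(x|Z)>1-p$, where $p$ is the value from the first step. If $x$ is on the right, then $\Omega\le\omega(E,E_1|Z)\le\omega(E|Z)+\alpha$ and $W(x|Z)>1+\alpha-p$. In either case,
$$\Omega+\beta\le\rho+\bar\beta,\qquad\Omega'<\omega(E|Z)-1+p.$$
Since $W(E_1|Z)\ge W(A|Z)+\alpha$, we have $p\le(\xi-W(A|Z))_+$. Moreover,
$$\omega(E|Z)-W(A|Z)=I(E;Z)+H(E|Z,A)-\deg(A)\le\mu+\alpha_A.$$
Hence $\Omega'\le\max\{\rho,\mu+\alpha_A+\xi\}-1$, and the claim follows. ∎

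**Lemma 8.** *Let $(E,Z)$ be a closed $A$-state of type $(\mu,\gamma)$. Define $\eta$ and $\nu$ as above, and suppose $\eta\ge\mu+\gamma-2$.*

1. *We have $\mu>1$.*
2. *Put $\kappa=(\max\{\beta_A,\beta_B\}-1)_+$. If $\eta\le1$, $w<4$ and $\kappa\le1/2$, then $\nu>2-\kappa$.*

*In particular, no state has a type with $\mu\le1$ and $\mu+\gamma\le2$.*

*Proof.* We may assume that $\mu=I(A;Z)$ and $\gamma=\omega(A|Z)$. Put $\alpha=\omega(E|Z,A)$, so that $W(E|Z)=\gamma+\alpha-\mu$.

Suppose $\mu\le1$. The numbers $1+\eta-\mu$ and $1+\alpha-\mu$ are non-negative, and their sum is at least $W(E|Z)$. Choose non-negative $s$ and $t$ at most these respective numbers, with $s+t=W(E|Z)_+$. Lemma 5 with $Z'=Z$ then gives $I(x;Z)<0$, on either side. This contradiction proves part 1.

For part 2, put $\kappa'=(\beta_B-1)_+$, $s=\eta+\kappa'$ and $t=\alpha+\kappa$. Since $\mu>1$, we have $W(E|Z)<\alpha+\eta\le s+t\le\alpha+2$. So Lemma 5 applies with $Z'=Z$.

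If it gives a left variable $x$, submodularity yields
$$\nu-I(x;Z,B)\ge I(A;Z)-I(x;Z)>1-\kappa.$$
We also have $\omega(A|x)<1+\beta_B-s\le2-\eta$ and $\omega(x|Z,B)\le\eta$. Lemma 6, with $Z'=Z\cup\{B\}$ and $\beta=1-\eta$, gives $I(x;Z,B)>1$. Thus $\nu>2-\kappa$.

If it gives a right variable $x$, submodularity yields $I(B;Z,A)-I(x;Z,A)\ge I(B;Z)-I(x;Z)$. The state is closed, so $I(B;Z,A)=I(A;B)$. By (2.5),
$$I(x;Z,A)\le\nu+I(x;Z)-I(E;Z)<\nu-1+\kappa'.$$
We also have $\omega(B|x)<1+\beta_A-t\le2-\alpha$ and $\omega(x|Z,A)\le\alpha$. The mirror image of Lemma 6, with $Z'=Z\cup\{A\}$ and $\beta=1-\alpha$, gives $I(x;Z,A)>1-(\alpha_A-1)_+$. Hence $\nu>2-\kappa'-(\alpha_A-1)_+$. Each subtracted term is at most $\kappa$, and at most one is positive because $\alpha_A+\beta_B<2$. ∎

### 2.4 Reaching a contradiction

By symmetry, assume that $\Delta=\alpha_A-\alpha_B=\beta_A-\beta_B$ is non-negative.

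**Case 1: $w\le2.9$.** Put $y=3-w\in[0.1,1)$, so that $q-2=y-0.1$ and $\beta_A\le1-y$. We first record a rule.

> If $I(E;Z)\le\mu$, $\omega(E|Z)\le\rho$ and $\mu+\alpha_A-1\le\rho+\beta_A$, then there is a $B$-state of type $(\mu+y-0.1,\ \rho+\beta_A-1)$.

For $\eta\le1-\beta_A$, this is Lemma 7 with $\xi=0$. Otherwise it follows from the second type in (2.6), since $\alpha_B-\eta<w-3<0$.

We maintain a closed $B$-state of type $(\mu,\gamma)$ with $\mu-\gamma\le4$, starting from $Z=\emptyset$ and type $(0,w)$. Its *potential* is $\mu+\lambda\gamma$, where $\lambda=1-0.09/y\in(0,1)$.

If $\mu\le\gamma+1+\beta_B$, the rule applies with $\rho=\gamma+\alpha_B$. It gives the type $(\mu+y-0.1,\ \gamma-y)$. The invariant is kept, and the potential drops by $0.01$.

If $\mu>\gamma+1+\beta_B$, take the mirrored first step with $Z'=Z$, $\xi=\Delta$ and $\xi'=0$. Then apply Lemma 6 with $\beta=\beta_B$ for a right variable, or $\beta=\beta_B-\alpha$ for a left one. In both cases $\Gamma\le\gamma+\beta_B<\mu-1$. By properties 1 and 3, extending at $z$ gives a position $E''$ with
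$$I(E'';Z)\le\mu+\Delta-2,\qquad\omega(E''|Z)\le\gamma+\beta_B+w-1.$$
For these bounds, the hypothesis of the rule reads $\mu-\gamma\le4+3\beta_B$, which holds. We obtain the type
$$(\mu+\Delta+y-2.1,\ \ \gamma+\beta_A+\beta_B+1-y).$$
The difference of the coordinates decreases, so the invariant is kept. Since $\Delta+\lambda(\beta_A+\beta_B)\le(1+\lambda)(1-y)$, the potential changes by at most
$$-1.1+2\lambda(1-y)=1.08-2(y+0.09/y)\le-0.12.$$

The potential starts below 3, so it is negative after 300 rounds. This is impossible. Each round uses at most five extensions.

**The initial state when $w>2.9$.** Now $q<2$. Taking $Z=\{B\}$ in the initial position gives an $A$-state of type $(q,\alpha_B)$, which we close and call the *star*. If $q\le1$, then $2\beta_A>w-2\ge1.9$. This gives $q+\alpha_B=2.9-\beta_A<2$, contrary to Lemma 8. Hence $q>1$ and $w<3.9$.

**Case 2: $w>2.9$ and $\alpha_B<1/2$.** Take the first step from the star, with $\xi=(\alpha_B+\beta_B-1)_+$ and $\xi'=(w-3)_+$.

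If (2.3) holds, Lemma 6 with $\beta=1-\alpha_B$ gives $1<q-1+\xi'$. This is false.

If (2.4) holds, its mirror image with $\beta=1-\alpha_B-\alpha$ gives
$$(\alpha_B+\beta_B-1)_++(\alpha_A+\alpha_B-1)_+>2-q=w-2.9.$$
Each term on the left is at most $(w-3)_+$. If both are positive, their sum is $w-4+2\alpha_B<w-3$. So this inequality is false as well.

**Case 3: $w>2.9$ and $\alpha_B\ge1/2$.** Here
$$\beta_B>0.5,\qquad\alpha_B<0.95,\qquad\kappa=(\beta_A-1)_+<0.4,\qquad2-q\ge\Delta+0.1.$$
Put $C_A=q+\alpha_B=2.9-\beta_A$ and $C_B=C_A+\Delta-0.1=2.8-\beta_B$. Call a closed $A$-state *good* if it has a type $(\mu,\gamma)$ with $\mu\le q$ and $\mu+\gamma=C_A$. Define good $B$-states in the same way, with $C_B$. A smaller sum is also acceptable, since $\gamma$ can be increased. The star is good.

We apply Lemma 7 and its mirror image to good states, with $\rho=\gamma+\alpha_A$ and $\rho=\gamma+\alpha_B$, respectively. We always have $\xi\le\Delta$ and $\bar\beta\ge\beta_B$. Since $\gamma\ge0.4$ and $\mu+\xi\le1.9$, the maximum in that lemma is attained by its first term.

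*From $A$ to $B$.* A good $A$-state yields a $B$-state as follows. In the middle row, Lemma 8 applies because $\eta>1-\beta_A>C_A-2$.

| Range | Source | New type |
|---|---|---|
| $\eta\le1-\beta_A$ | Lemma 7 with $\xi=0$ | $(\mu+q-2,\ \gamma+\alpha_A+\beta_A-1)$ |
| $1-\beta_A<\eta\le1$ | Lemma 8 and (2.6) | $(\mu+q-2+\kappa,\ \gamma+\alpha_A-(1-\beta_A)_+)$ |
| $\eta>1$ | (2.6) | $(\mu+\alpha_B-1,\ \gamma+\alpha_A-1)$ |

The coordinates sum to $C_B$ in the first two rows, and to less in the third. The first coordinate decreases, so the new state is good once it is closed.

*From $B$ to $A$.* For a good $B$-state, put $\eta=\omega(E|Z,A)$, $\sigma=\min\{\Delta/2,0.2\}$ and $\xi=\Delta-\sigma$. The mirrored statements yield the following $A$-states. In the last two rows, $\eta>1-\beta_B-\sigma\ge C_B-2$.

| Range | Source | New type |
|---|---|---|
| $\eta\le1-\beta_B-\sigma$ | Lemma 7 | $(\mu+q-2,\ \gamma+\alpha_B+\beta_A-\xi-1)$ or $(\mu+q-2+\xi,\ \gamma+\alpha_B+\beta_B-1)$ |
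| $1-\beta_B-\sigma<\eta\le1$ | Lemma 8 and (2.6) | $(\mu+q-2+\kappa,\ \gamma+\alpha_B+\beta_A-\xi-1)$ |
| $\eta>1$ | (2.6) | $(\mu+\alpha_A-1,\ \gamma+\alpha_B-1)$ |

In the first row, the first coordinate is at most $\mu-0.1$, and the sum is at most $C_B-0.1-\sigma=2.7-\beta_B-\sigma$.

*Suppose $\beta_A\ge0.9$.* The first table turns the star into a good $B$-state with $\mu\le1$, because
$$2q-2+\kappa\le2.8-2\beta_A+\kappa\le1\qquad\text{and}\qquad q+\alpha_B-1=1.9-\beta_A\le1.$$
By part 1 of Lemma 8, this state falls in the first row of the second table. Now $\beta_B+\sigma=\min\{(\beta_A+\beta_B)/2,\ \beta_B+0.2\}\ge0.7$. The resulting $A$-state thus has first coordinate at most 1 and sum at most 2, contrary to Lemma 8.

*Suppose $\beta_A<0.9$.* Then $\kappa=0$, $\Delta<0.4$ and $\sigma=\xi=\Delta/2$. The first two rows of the second table have sum at most $C_A+\Delta/2-0.2$. The third has sum $C_A+2\alpha_A-2.1$. All are at most $C_A$.

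We can therefore alternate between good $A$-states and good $B$-states. Each move lowers $\mu$ by at least $0.1$ and uses at most three extensions. After 20 moves $\mu$ is negative, which is impossible.

Every case gives a contradiction within 2000 extensions. This proves Theorem 3. ∎

### 2.5 Arbitrary instances

We now prove Theorem 2. For bounded $d$, any $m$ items will do. Otherwise, we first find between $m/(d^\varepsilon\operatorname{polylog}d)$ and $m$ items that obey the label bounds of Theorem 3. The construction is by induction on the number of levels.

Group together the items that have the same $A$-label and $B$-label. For some $i$, the groups with sizes in $[2^i,2^{i+1})$ contain at least $m/(1+\log d)$ witness items. We try every $i$ and keep the largest valid result. Treat these groups as items, with the same budgets and the target
$$m'=\lceil m/(2^{i+1}(1+\log d))\rceil.$$
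For the right $i$, the new instance has a witness.

If the new instance is reduced, apply Theorem 3. Otherwise, say $m'\le\Lambda K_A$. If $A$ is the trivial level, then $m'\le\Lambda$, and we take any $m'$ groups. If it is not, we delete level $A$ and recurse, since any set of at most $m'$ groups obeys its bound. Finally, we expand the chosen groups and discard items in excess of $m$. Each recursive call loses a factor of $O(\log d)$ in size, and the depth is at most $2L$.

Now remove the selected items, lower the target by their number, and repeat. The remaining witness items always include a witness for the new target. After $d^\varepsilon\operatorname{polylog}d$ repetitions we have $m$ items, using at most $d^{2\varepsilon}\Lambda K_x\operatorname{polylog}d$ labels at level $x$. Rescaling $\varepsilon$ completes the proof. ∎

## 3 The $k$-Steiner Forest Algorithm

We may assume that $G$ is connected, by adding prohibitively expensive edges. We also contract edges of cost zero. Shortest paths then define a metric on the at most $2d$ endpoints of demands.

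### 3.1 Setting up the label selection instances

We use the embedding of Fakcharoenphol, Rao and Talwar [8], in its derandomized form based on [3]. Given an $N$-point metric, it computes in deterministic polynomial time a distribution over polynomially many ultrametrics. Each dominates the metric, and every distance is stretched by $O(\log N)$ in expectation.

Let $\mathcal D^*$ be a set of $k$ demands connected by an optimal forest. Shortcutting Euler tours gives a forest $F^*$ on the endpoints that connects $\mathcal D^*$ and has length at most $2\,\mathrm{OPT}$. Some ultrametric $u$ in the support therefore satisfies $u(F^*)=O(\log d)\cdot\mathrm{OPT}$.

We guess $u$, as well as $r_0=\max_{(s,t)\in\mathcal D^*}u(s,t)\le u(F^*)$. The case $r_0=0$ is trivial. Put $b=\lceil d^{1/L}\rceil$ and $r_i=r_0/b^i$. An *$i$-cluster* is a class of the equivalence relation $u(\cdot,\cdot)\le r_i$.

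Demands with $u(s,t)>r_0$ are discarded. Those with $u(s,t)\le r_L$ are connected directly, at a total cost of at most $dr_L\le r_0$. The others form the classes
$$\mathcal D_j=\{(s,t):r_j<u(s,t)\le r_{j-1}\},\qquad 1\le j\le L.$$
Each class gives a label selection instance. For $j\le i\le L$, the left and right labels of $(s,t)$ at level $i$ are the $i$-clusters of $s$ and $t$. We guess $m_j=|\mathcal D^*\cap\mathcal D_j|$ and skip the class if $m_j=0$. As budgets, we guess the numbers of labels used by $\mathcal D^*\cap\mathcal D_j$. For fixed $L$ there are polynomially many guesses in all.

**Lemma 9.** *For the correct guesses, each of the two budgets at level $i$ is at most $2u(F^*)/r_i$.*

*Proof.* Consider an $i$-cluster that contains an endpoint of a demand in $\mathcal D^*\cap\mathcal D_j$. It misses the other endpoint, since $r_i\le r_j$. Some edge of $F^*$ therefore leaves the cluster. This edge has length greater than $r_i$, and it leaves only two $i$-clusters. ∎

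### 3.2 Assembling the forest

Apply Theorem 2 to each class, and let $\phi=O(d^{10/69+\varepsilon})$ be its guarantee. Fix a representative in every cluster. For the demands selected from $\mathcal D_j$, join each endpoint to the representative of its $L$-cluster. For $j\le i\le L$, join the representative of every $i$-cluster used to that of the $(i-1)$-cluster containing it.

The endpoints of a demand in $\mathcal D_j$ lie in the same $(j-1)$-cluster, so all selected demands become connected. By Lemma 9, the $u$-cost for this class is at most
$$2dr_L+\sum_{i=j}^L 2\phi\cdot\frac{2u(F^*)}{r_i}\cdot r_{i-1}\le(2+4Lb\phi)\,u(F^*).$$

Together with the directly connected demands, at least $k$ demands are now connected. Replace every chosen pair by a shortest path in $G$, whose cost is no larger, and remove cycles. We return the cheapest feasible forest over all guesses. Its cost is
$$O\big(L^2\,d^{\,10/69+\varepsilon+1/L}\log d\big)\cdot\mathrm{OPT}.$$
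Taking $L=\lceil1/\varepsilon\rceil$ and rescaling $\varepsilon$ proves Theorem 1, as $10/69<0.145$. ∎

## 4 Concluding Remarks

**The exponent.** We do not claim that $10/69$ is best possible. When the two sides have equal parameters, the move of Lemma 7 in Case 3 lowers $\mu+\gamma$ by $7-\log_\Lambda d$. This suggests $1/7$ as a natural target, which we have not reached. The remaining margin pays for the second kind of round in Case 1 and for the asymmetry in Case 3.

**Dense demand sets.** When $d$ is close to $n^2$, Theorem 1 gives only $O(n^{0.29})$, which is weaker than the bound of [15]. Our analysis uses the number of items but never the number of labels. It would be interesting to find the best trade-off between these two quantities.

## References

1. N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.* 28, 2007.
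2. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.
3. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
4. E. Chlamtáč. An $n^{0.3+\varepsilon}$-approximation for Steiner $k$-forest. arXiv:2610.09932, 2026.
5. E. Chlamtáč, M. Dinitz, R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. *FOCS*, 2012.
6. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017.
7. M. Dinitz, G. Kortsarz, Z. Nutov. Improved approximation algorithm for Steiner $k$-forest with nearly uniform weights. *ACM Trans. Algorithms*, 2017.
8. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
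9. A. Gupta, M. Hajiaghayi, V. Nagarajan, R. Ravi. Dial a ride from $k$-forest. *ACM Trans. Algorithms*, 2010.
10. M. Hajiaghayi, K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. *SODA*, 2006.
11. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
12. P. Manurangsi, A. Rubinstein, T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. *ITCS*, 2021.
13. D. Segev, G. Segev. Approximate $k$-Steiner forests via the Lagrangian relaxation technique with internal preprocessing. *Algorithmica*, 2010.
14. Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44, 1998.
15. J. Zhao, M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
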